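# FairRoute: Per-Client Guarantees for One Global Model When Random Clients Poison Their Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair distributed learning tries to help clients with large losses, yet under label poisoning a large loss may be fabricated. We show that this conflict can be resolved statistically when heterogeneity is benign. Clients may have arbitrary feature distributions, but they share a Bayes classifier from a class of dimension $d$, with bounded label noise. A random fraction $\delta$ of them relabel their data arbitrarily, without seeing the other clients' labeled samples. Noise and poisoning together must leave a majority of labels correct.

We construct FairRoute, whose single randomized model has expected excess error at most $\delta+\widetilde O(\theta(d/m+d^2/u))$ at **every** client. Here $m$ and $u$ measure the labeled and unlabeled data per client, and $\theta\le1$ is the client's largest share of the pooled feature density. For $u\ge dm$, this is the attack-free pooled rate plus $\delta$, and neither term can be improved in general beyond logarithmic factors. Errors near $1/2$ are unavoidable if features can also be poisoned, if clients share the rule only on average, or if the model has fixed size as the network grows. The learner is not computationally efficient in general.

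## 1. Introduction

A model trained across heterogeneous clients can be accurate on average and useless for a minority. Fairness-aware methods respond by giving more influence to clients with large losses [1, 2]. Under label poisoning, compromised clients keep their features and obey the protocol, but alter their labels [3]. They can then claim the influence intended for the minority.

Recent defenses take two routes. FairMean [4] caps the loss-dependent weight. Its fairness theorem assumes no attack, and its theorem under attack bounds the gradient of an aggregate objective. FUSE [5] screens updates using trusted labeled data, and identifies the regular clients under geometric separation conditions. These results do not bound the error of an individual client under an arbitrary relabeling. The authors of [4] leave open how to account for benign heterogeneity while mitigating poisoning.

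Learning theory gives reasons for pessimism. Qiao [6] showed that one well-placed adversarial client prevents any shared classifier from serving all regular clients. Jagielski et al. [7] proved an impossibility result for locally dependent learners under attacks on subpopulations. When an attacker chooses a fraction $\delta$ of the examples to replace and targets a test point, the optimal realizable error has order $\delta d$ [8]. Positive results cover identically distributed sources [9], or give each client its own predictor [6, 10].

These lower bounds let the attacker decide where in feature space the corrupted data lie. A label poisoner who controls whichever clients happen to be compromised cannot do so. We therefore ask: **can one global model protect every client, however atypical, while keeping the statistical benefit of pooling?**

We answer yes for clients that share a labeling rule up to bounded noise. Our contributions are:

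*(i)* a learner whose expected excess error at each client is at most $\delta$ plus the attack-free pooled rate, up to logarithms, given enough unlabeled data and randomly compromised clients;

*(ii)* lower bounds for both terms, and a sharp threshold of order $\log n$ on the overlap among $n$ clients needed to protect all of them simultaneously; and

*(iii)* three impossibility results, which show that clean features, pointwise agreement with the shared rule, and a model that grows with the network are all needed.

Several ingredients have precedents. Input-dependent combinations of source models come from multiple-source adaptation [11, 12], and our router is trained in the spirit of outcome indistinguishability [13]. The default model is chosen by a tournament, as in [14]. The repair step uses specialists [15] indexed by sets of clients, an idea due to Christiano [10]. His regret bound grows with the number of clients and concerns personalized predictions. Our analysis reduces that dependence to logarithmic factors and removes the need for client identities at test time.

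## 2. Problem Formulation

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge2$. Let $\mathcal H$ be a class of classifiers with a finite label set that produces at most $(N+1)^d$ labelings of any $N$ points, where $d\ge1$. For binary labels, VC dimension at most $d$ suffices. We make the usual measurability assumptions.

Client $k$ has an unknown feature distribution $D_k$. It holds $3m$ independent labeled examples, divided into three blocks of size $m$. The server also makes $n(m+u)$ independent *unlabeled draws*. Each draw returns a uniformly random client index $I$ and a fresh feature $x\sim D_I$. The poisoned clients form a set $\mathcal P$, and the regular clients form $\mathcal R=\mathcal N\setminus\mathcal P$.

**Definition 1.** A *label poisoning attack* replaces the labels of the clients in $\mathcal P$ by any randomized function of $\mathcal P$, their samples, and the unlabeled draws. It may be designed with full knowledge of the distributions, the learner, and an intended victim. Features are unchanged, and all clients follow the protocol.

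The learner outputs one randomized classifier $g$, whose only input is a feature $x$. Let $h^\star\in\mathcal H$ be the shared labeling rule, specified in Assumption 1, and put $\mu=\sum_kD_k$.

**Definition 2.** For a feature distribution $Q$, the *error* and the *share* are
$$
\operatorname{err}_Q(g)=\Pr_{x\sim Q}[g(x)\ne h^\star(x)],\qquad
\theta_Q=\inf\{\theta:Q\le\theta\mu\}.
$$
We write $\operatorname{err}_k$ and $\theta_k$ when $Q=D_k$, and consider only $Q$ with finite share.

The error bounds a client's misclassification rate in excess of that of $h^\star$. Always $1/n\le\theta_k\le1$, and a client in a group of $j$ identically distributed clients has $\theta_k\le1/j$. Without an attack, pooled empirical risk minimization under bounded noise has $\mu$-error $\widetilde O(d/m)$ [16]. It therefore guarantees error $\widetilde O(\theta_kd/m)$ at client $k$. This is our benchmark.

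## 3. Proposed FairRoute

We want a construction in which *(i)* labels have no effect on who is responsible for an input, *(ii)* the responsible client is competent on that input, and *(iii)* regular clients still learn from each other. FairRoute trains a model for each client and combines these models through a router that never sees a label.

The parameters are a stepsize $\eta\in(0,1/2]$ and a committee size $b$, with default value $b=1$. Set $\ell=\log(4nm)$ and define a prior on sets $K\subseteq\mathcal N$ by
$$
\pi(K)=\frac1{(n+1)\binom n{|K|}},\qquad
\log\frac1{\pi(K)}\le\ell\,\bigl(1+\min\{|K|,n-|K|\}\bigr).\tag{1}
$$
All ties are broken by a fixed rule.

**Cover.** Use $nm$ unlabeled draws. Form $\mathcal H_0$ by keeping one member of $\mathcal H$ for each labeling of these points. Then $|\mathcal H_0|\le e^{d\ell}$.

**Vote.** Let $c_k(h)$ count the mistakes of $h$ on the reported first block of client $k$. The default model is
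$$
\widehat h\in\arg\min_{h\in\mathcal H_0}\max_{h'\in\mathcal H_0}M(h,h'),\qquad
M(h,h')=\sum_k\operatorname{sign}\bigl(c_k(h)-c_k(h')\bigr),\tag{2}
$$
where $\operatorname{sign}(0)=0$.

**Repair.** Initialize $w(h,K)=\pi(K)/|\mathcal H_0|$. Process the second blocks one example at a time, cycling through the clients. On client $k$'s turn, form the distribution $q(h)\propto\sum_{K\ni k}w(h,K)$. After reading its reported example $(x,y)$, update
$$
w(h,K)\leftarrow w(h,K)\,
\frac{e^{-\eta\mathbf 1[h(x)\ne y]}}{\sum_{h'}q(h')e^{-\eta\mathbf 1[h'(x)\ne y]}}
\quad\text{for all }h\text{ and all }K\ni k.\tag{3}
$$
The total weight remains one. Let $\bar f_k$ be the average of the $m$ distributions formed on client $k$'s turns, viewed as a randomized classifier.

Client $k$ sets $f_k=\bar f_k$ if the expected number of mistakes of $\bar f_k$ on its third block is smaller than that of $\widehat h$ by more than $4\ell/\eta$. Otherwise it sets $f_k=\widehat h$.

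**Route.** A *test* is a triple $\tau=(h,h',K)$ with $h,h'\in\mathcal H_0$ and $K\subseteq\mathcal N$. Its cost for sending $x$ to a nonempty set $C$ of clients is
$$
\lambda_\tau(x,C)=\mathbf 1[h(x)\ne h'(x)]\,\frac{|C\cap K|}{|C|}.
$$
Initialize $v_1(\tau)=\pi(K)/|\mathcal H_0|^2$. For the remaining $T=nu$ unlabeled draws $(I_t,x_t)$, define
$$
\begin{aligned}
\rho_t(x)&\in\arg\min_{|C|=b}\sum_\tau v_t(\tau)\lambda_\tau(x,C),\\
v_{t+1}(\tau)&=v_t(\tau)\exp\!\Big(\tfrac13\lambda_\tau(x_t,\rho_t(x_t))-\lambda_\tau(x_t,\{I_t\})\Big).
\end{aligned}\tag{4}
$$
A test gains weight when its region is routed to $K$ much more often than it originates from $K$.

> **Algorithm 1: FairRoute**
>
> 1. Build the cover $\mathcal H_0$.
> 2. Select $\widehat h$ by (2).
> 3. Run (3), then select each $f_k$ on the third block.
> 4. Train $\rho_1,\dots,\rho_T$ by (4).
> 5. Return the classifier $g$ that, on input $x$, draws $t$ uniformly and outputs the plurality of the labels $f_k(x)$, $k\in\rho_t(x)$.

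## 4. Theoretical Analysis

We analyze the vote, the repair, and the router in turn, and then combine them. All proofs are in the Appendix.

**Assumption 1.** There are $h^\star\in\mathcal H$ and $\nu<1/2$ such that every client's clean labels satisfy $\Pr[y\ne h^\star(x)\mid x]\le\nu$ for all $x$.

The feature distributions are unrestricted and may have disjoint supports. Noise may vary across clients and inputs, so a regular client can have a larger loss than a poisoned one.

**Assumption 2.** The set $\mathcal P$ is independent of the clean samples and the unlabeled draws. For some $\delta>0$, it satisfies $\Pr[S\subseteq\mathcal P]\le\delta^{|S|}$ for every $S\subseteq\mathcal N$, and
$$
\beta:=2(1-\delta)(1-\nu)-1>0.
$$

This covers independent compromise with probability $\delta$, and a uniformly random set of exactly $\delta n$ clients. From now on, put
$$
\eta=\beta/2,\qquad L=(d+1)\ell,\qquad J=81L/\eta^2.
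$$

**Lemma 1.** *Under Assumptions 1–2, with probability at least $1-5e^{-\ell}$, the representative $h^\circ\in\mathcal H_0$ of $h^\star$ satisfies $\mu(h^\circ\ne h^\star)\le4L/m$, and*
$$
\sum_k\min\{1,m\operatorname{err}_k(\widehat h)\}\le J.\tag{5}
$$

Let $\mathcal B=\{k:\operatorname{err}_k(\widehat h)>1/m\}$ be the set of clients poorly served by the default model. By (5), $|\mathcal B|\le J$. The server need not distinguish these few clients from the many poisoned clients that may imitate them.

**Lemma 2.** *Under Assumptions 1–2, with probability at least $1-7e^{-\ell}$, the conclusions of Lemma 1 hold, every $k\in\mathcal R\setminus\mathcal B$ has $f_k=\widehat h$, and*
$$
\sum_{k\in\mathcal R\cap\mathcal B}\operatorname{err}_k(f_k)\le\frac{8J\ell}{\eta^3m}.\tag{6}
$$

Thus the poorly served regular clients pay the learning cost $\widetilde O(d/m)$ once in total. To transfer this bound to routed inputs, define
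$$
a_k(x)=\frac1{bT}\sum_{t=1}^T\mathbf 1[k\in\rho_t(x)],\qquad\text{so that }\sum_ka_k(x)=1.
$$

**Lemma 3.** *Suppose $\theta_k\le1/b$ for every $k$, which is automatic for $b=1$. With probability at least $1-3e^{-\ell}$, all $h,h'\in\mathcal H_0$ and $K\subseteq\mathcal N$ satisfy*
$$
\int_{\{h\ne h'\}}\sum_{k\in K}a_k\,d\mu
\le12\sum_{k\in K}D_k(h\ne h')+\frac{14\bigl(2L+\ell\min\{|K|,n-|K|\}\bigr)}u.\tag{7}
$$

**Theorem 1.** *Let Assumptions 1–2 hold, and fix any label poisoning attack. For a universal constant $C_0$, put*
$$
\varepsilon=\frac{C_0\log^2(4nm)}{\beta^5}\Big(\frac dm+\frac{d^2}u\Big).
$$

*(a) With $b=1$, every distribution $Q$, and in particular every client distribution, satisfies*
$$
\boxed{\ \mathbb E\operatorname{err}_Q(g)\le\delta+\theta_Q\,\varepsilon.\ }\tag{8}
$$
*If clients are compromised independently, then also $\mathbb E[\operatorname{err}_i(g)\mid i\in\mathcal R]\le\delta+2\theta_i\varepsilon$.*

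*(b) If $\theta_k\le1/b$ for every $k$, then committees of size $b$ give*
$$
\mathbb E\max_{i\in\mathcal N}\operatorname{err}_i(g)\le n\,[4\delta(1-\delta)]^{b/2}+\varepsilon.\tag{9}
$$

The expectations include the draw of $\mathcal P$. The attack term in (8) does not depend on the dimension, the heterogeneity, or the rarity of the victim. For $u\ge dm$, the other term is the attack-free benchmark up to logarithmic factors. The learner knows neither $Q$ nor $\theta_Q$.

We next show that these bounds are sharp. All lower bounds in this paper use binary labels and independent compromise with probability $\delta\in(0,1/2)$. They hold for every learner and every $u$.

**Theorem 2.** *The following hold with $\nu=0$, even if the learner knows all feature distributions.*

*(a) If $\mathcal H$ has VC dimension at least two, then for every $m$ some instance and attack give $\mathbb E\operatorname{err}_i(g)\ge\delta$. Some instance and attack give $\mathbb E[\operatorname{err}_i(g)\mid i\in\mathcal R]\ge\delta/2$.*

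*(b) If $\mathcal H$ has VC dimension $d\ge2$, and $j\le n$ satisfies $jm\ge d$, then some instance without an attack has $\theta_1=1/j$ and $\mathbb E\operatorname{err}_1(g)\ge\theta_1(d-1)/(24m)$.*

*(c) If $b$ is even and divides $n$, then for every $m$ some instance with $d=n/b$ and all $\theta_k=1/b$ admits an attack with*
$$
\mathbb E\max_{i\in\mathcal R}\operatorname{err}_i(g)\ge
\frac12-\frac12\exp\Big(-\frac{n[4\delta(1-\delta)]^{b/2}}{b(b+1)}\Big).
$$

For fixed $\delta$, Theorems 1(b) and 2(c) locate a sharp threshold at
$$
b^\star=\frac{2\log n}{\log\frac1{4\delta(1-\delta)}}.
$$
Fix $c>0$. With overlap $b\ge(1+c)b^\star$, the expected worst-client error is at most $n^{-c}+\varepsilon$. With $b\le(1-c)b^\star$, it can be $1/2-o(1)$ however much data is available.

## 5. Limits of the Guarantee

The poisoned set cannot be left to the attacker, by Qiao's example [6]. Three other features of our setting are also essential.

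**Theorem 3.** *In each case below, for every $m$ and every learner of the stated kind, there are an instance, an attack, and a client $i$ with*
$$
\mathbb E[\operatorname{err}_i(g)\mid i\in\mathcal R]\ge\tfrac12-r_n.
$$

*(a) **Fixed model size.** Assumptions 1–2 hold with $d=1$ and $\nu=0$. The learner outputs a member of a fixed class of VC dimension $d'$, or an input-independent mixture of its members. Here*
$$
r_n=\frac1{2\delta(1-\delta)}\sqrt{\frac{d'\log(n+1)}{2n}}.
$$

*(b) **Agreement only on average.** The learner is unrestricted and $|\mathcal H|=n+1$. Assumption 1 is replaced by $\Pr[y\ne h^\star(x)]\le n^{-1/2}$ at every client. Here $r_n=\frac12\bigl(\delta(1-\delta)\lfloor\sqrt n\rfloor\bigr)^{-1/2}$.*

*(c) **Poisoned features.** The learner is unrestricted, $|\mathcal H|=2$, and $\nu=0$. Poisoned clients may also replace their features, including those in unlabeled draws. Here $r_n=\frac12(\delta n)^{-1/2}$.*

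Part (a) covers FairMean, $q$-FFL, and robust gradient aggregation whenever they train one model with $d'=o(n/\log n)$ and $\delta$ is fixed. On such models, no choice of loss weights avoids an error near $1/2$. FairRoute has error at most $\delta+\widetilde O(1/m+1/u)$ on the same instances. Part (c) separates label poisoning from general data poisoning by the same gap.

**Future work.** Our results are statistical. The cover can be exponentially large in $d$, and the protocol is not designed for privacy or low communication. Efficient versions for specific model classes remain open. We also do not know whether $d^2/u$ can be replaced by $d/u$, or whether (8) survives an attacker who sees the regular clients' labeled samples.

## Appendix: Supporting Proofs

Write $E_h=\{x:h(x)\ne h^\star(x)\}$. Note that $\ell>2$, $L>4$, and $\eta\le1/2$. We use three facts.

**Net bound [17].** Suppose a family of sets induces at most $\Pi$ subsets of any $2N$ points, and $\alpha N\ge8$. The probability that $N$ i.i.d. points miss some member of probability greater than $\alpha$ is at most $2\Pi\,2^{-\alpha N/2}$.

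**Concentration.** Let $Z_t\in[0,1]$ be a finite adapted sequence with conditional means $p_t$. For $z>0$, each of
$$
\sum Z_t\le2\sum p_t+z,\qquad \sum p_t\le2\sum Z_t+2z\tag{10}
$$
fails with probability at most $e^{-z}$. Indeed, convexity shows that $\exp\sum(Z_t-(e-1)p_t)$ and $\exp\sum((1-e^{-1})p_t-Z_t)$ are supermartingales. Markov's inequality gives (10).

**Bounded noise.** For a randomized classifier $f$ and a clean example $(x,y)$ of client $k$, let
$$
\xi_f=\Pr[f(x)\ne y\mid x,y]-\mathbf 1[h^\star(x)\ne y],\qquad
e_f(x)=\Pr[f(x)\ne h^\star(x)\mid x].
$$
If $y=h^\star(x)$, then $\xi_f=e_f(x)$. Otherwise $-e_f(x)\le\xi_f\le0$. Hence $\mathbb E\xi_f\ge(1-2\nu)\operatorname{err}_k(f)\ge2\eta\operatorname{err}_k(f)$ and $\mathbb E\xi_f^2\le\operatorname{err}_k(f)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$
\mathbb E e^{-\eta\xi_f}\le1-\eta^2\operatorname{err}_k(f).\tag{11}
$$

### Proof of Lemma 1

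The draws used for the cover have distribution $\mu/n$ and miss $E_{h^\circ}$. Apply the net bound to $\{E_h:h\in\mathcal H\}$ with $N=nm$ and $\alpha N=4L$. It gives $\mu(E_{h^\circ})\le4L/m$, except with probability $2e^{d\ell}4^{-L}\le e^{-\ell}$. By (10), except with further probability $2e^{-\ell}$,
$$
E_{h^\circ}\text{ contains at most }9L\text{ first-block features and at most }9L\text{ second-block features},\tag{12}
$$
counted over all clients.

Condition on the cover and on all first-block features. For $h\in\mathcal H_0$, let $V(h)$ be the set of clients with a first-block feature in $E_h$. A client outside $V(h)$ has $c_k(h)=c_k(h^\star)$, whatever labels it reports.

For $k\in V(h)$, let $\sigma_k$ be the sign of $c_k(h)-c_k(h^\star)$ computed with the clean labels. We claim that $\mathbb E\sigma_k\ge1-2\nu$. Each of the client's $N\ge1$ examples in $E_h$ contributes $+1$ with probability at least $1-\nu$, and at least $-1$ otherwise. So $\mathbb E\sigma_k\ge\mathbb E\operatorname{sign}(S)$, where $S$ is a sum of $N$ independent signs with mean $1-2\nu$. Now $\Pr[S>0]-\Pr[S<0]$ is the total variation distance between the law of these signs and the law of their negatives. It is at least the distance for one coordinate, which is $1-2\nu$. This proves the claim.

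Put $\zeta_k=-1$ for $k\in\mathcal P$ and $\zeta_k=\sigma_k$ otherwise. Let $\varphi_k=\mathbb Ee^{-\eta\sigma_k}\le e^\eta$. The $\sigma_k$ are independent of each other and of $\mathcal P$. Therefore
$$
\begin{aligned}
\mathbb E\exp\Big(-\eta\sum_{k\in V(h)}\zeta_k\Big)
&=\mathbb E\prod_{k\in V(h)}\bigl(\varphi_k+\mathbf 1[k\in\mathcal P](e^\eta-\varphi_k)\bigr)\\
&\le\prod_{k\in V(h)}\bigl((1-\delta)\varphi_k+\delta e^\eta\bigr)\\
&\le(1-\eta\beta+\eta^2)^{|V(h)|}\le e^{-\eta^2|V(h)|}.
\end{aligned}
$$
The first inequality follows by expanding the product, whose coefficients are nonnegative, and using Assumption 2. The second uses $(1-\delta)(1-2\nu)-\delta=\beta$.

By Markov's inequality and a union bound, except with probability $|\mathcal H_0|e^{-L}\le e^{-\ell}$, every $h\in\mathcal H_0$ satisfies
$$
M(h,h^\star)\ge\sum_{k\in V(h)}\zeta_k\ge\eta|V(h)|-L/\eta.
$$
By (12), replacing $h^\star$ with $h^\circ$ changes at most $9L$ signs, each by at most two. Thus
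$$
M(h,h^\circ)\ge\eta|V(h)|-10L/\eta.
$$
Since $M$ is antisymmetric, $\max_hM(h^\circ,h)\le10L/\eta$. The choice (2) then gives $M(\widehat h,h^\circ)\le10L/\eta$, and so $|V(\widehat h)|\le20L/\eta^2$.

Finally, condition only on the cover. The events $k\in V(h)$ are independent, with probabilities
$$
1-(1-\operatorname{err}_k(h))^m\ge\tfrac12\min\{1,m\operatorname{err}_k(h)\}.
$$
Apply (10) with $z=L$ and a union bound. Except with probability $e^{-\ell}$, all $h\in\mathcal H_0$ satisfy
$$
\sum_k\min\{1,m\operatorname{err}_k(h)\}\le4|V(h)|+4L.
$$
At $h=\widehat h$, the right side is at most $J$. $\square$

### Proof of Lemma 2

Condition on $\mathcal P$, the unlabeled draws, all first blocks, and all clean and reported data of the poisoned clients. This fixes $K=\mathcal R\cap\mathcal B$. By Definition 1, the remaining examples of the regular clients are still independent draws from their distributions.

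Let $t$ range over the repair turns of clients in $K$. Write $k_t$ for the client and $q_t$ for the distribution formed on turn $t$. Put $Y_t=\sum_hq_t(h)e^{-\eta\xi_{h,t}}$, where $\xi_{h,t}$ is $\xi_h$ evaluated on that turn's example. By (11), $\prod_tY_t\exp(\eta^2\operatorname{err}_{k_t}(q_t))$ has expectation at most one. Hence, except with probability $e^{-\ell}$,
$$
\eta^2m\sum_{k\in K}\operatorname{err}_k(\bar f_k)
=\eta^2\sum_t\operatorname{err}_{k_t}(q_t)\le\ell-\sum_t\log Y_t.
$$

On each such turn, (3) multiplies $w(h^\circ,K)$ by $e^{-\eta\xi_{h^\circ,t}}/Y_t$. No other turn changes this weight, and its final value is at most one. On the event constructed in the proof of Lemma 1, (1) and (12) therefore give
$$
-\sum_t\log Y_t\le\log\frac{|\mathcal H_0|}{\pi(K)}+\eta\sum_t\xi_{h^\circ,t}\le L+J\ell+9\eta L.
$$
Combining the two displays yields
$$
m\sum_{k\in K}\operatorname{err}_k(\bar f_k)\le2J\ell/\eta^2.\tag{13}
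$$

Now condition on the second blocks as well. For a regular client $k$ and $f\in\{\widehat h,\bar f_k\}$, let $S_f$ be the sum of $\xi_f$ over its third block. Use (11) with Markov's inequality, and (10) with $\xi_f\le e_f(x)$. Except with total probability $4ne^{-2\ell}\le e^{-\ell}$, all these sums satisfy
$$
\eta m\operatorname{err}_k(f)-2\ell/\eta\le S_f\le2m\operatorname{err}_k(f)+2\ell.
$$
The client selects $\bar f_k$ exactly when $S_{\widehat h}-S_{\bar f_k}>4\ell/\eta$. For $k\notin\mathcal B$, this difference is at most $2+2\ell+2\ell/\eta\le4\ell/\eta$, so $f_k=\widehat h$.

If a client $k\in K$ keeps $\widehat h$, the same bounds give
$$
m\operatorname{err}_k(f_k)\le\frac2\eta\,m\operatorname{err}_k(\bar f_k)+\frac{7\ell}{\eta^2}.
$$
This inequality is trivial if it selects $\bar f_k$. Summing over $K$ and using (13) bounds $m\sum_{k\in K}\operatorname{err}_k(f_k)$ by $4J\ell/\eta^3+7J\ell/\eta^2\le8J\ell/\eta^3$. $\square$

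### Proof of Lemma 3

Condition on the cover, and let $\mathbb E_t$ denote expectation given the earlier router draws. For each test, put
$$
A_t=\lambda_\tau(x_t,\rho_t(x_t)),\qquad A'_t=\lambda_\tau(x_t,\{I_t\}).
$$
Given $x_t$, the index $I_t$ equals $k$ with probability $(dD_k/d\mu)(x_t)\le1/b$. The weighted cost of a committee is the mean of its members' weighted costs. The mean of the $b$ smallest numbers in a list is at most any weighted mean with weights bounded by $1/b$. The choice of $\rho_t$ thus implies
$$
\mathbb E_t\sum_\tau v_t(\tau)(A_t-A'_t)\le0.
$$

For $A,A'\in[0,1]$,
$$
e^{A/3-A'}\le(1+A/2)(1-A'/2)\le1+(A-A')/2.
$$
So $\sum_\tau v_t(\tau)$ is a supermartingale starting at one. Except with probability $e^{-\ell}$, its final value is at most $e^\ell$. Writing $z_\tau=\ell+\log(1/v_1(\tau))$, every test then satisfies
$$
\sum_tA_t\le3\sum_tA'_t+3z_\tau.
$$

Since $\sum_\tau e^{-z_\tau}=e^{-\ell}$, we may apply both parts of (10) to all tests, with $z=z_\tau$, at a further failure probability of $2e^{-\ell}$. This gives
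$$
\sum_t\mathbb E_tA_t\le2\sum_tA_t+2z_\tau\le6\sum_tA'_t+8z_\tau\le12\sum_t\mathbb E_tA'_t+14z_\tau.
$$
Because $T=nu$ and $x_t\sim\mu/n$,
$$
\sum_t\mathbb E_tA_t=u\int_{\{h\ne h'\}}\sum_{k\in K}a_k\,d\mu,\qquad
\sum_t\mathbb E_tA'_t=u\sum_{k\in K}D_k(h\ne h').
$$
Finally, (1) gives $z_\tau\le2L+\ell\min\{|K|,n-|K|\}$. $\square$

### Proof of Theorem 1

Define the routed error of the regular clients as
$$
\Delta=\sum_{k\in\mathcal R}\int a_k\,e_{f_k}\,d\mu\in[0,n].
$$
With probability at least $1-10e^{-\ell}$, Lemmas 2 and 3 both hold. On this event, comparing each model with $h^\circ$ gives
$$
\Delta\le\mu(E_{h^\circ})+\int_{\{\widehat h\ne h^\circ\}}\sum_{k\notin\mathcal B}a_k\,d\mu
+\sum_{k\in\mathcal R\cap\mathcal B}\mathbb E_{h\sim f_k}\int_{\{h\ne h^\circ\}}a_k\,d\mu.
$$
Inequality (7) is uniform over tests, so it applies to tests that depend on the labels. Use it with $K=\mathcal N\setminus\mathcal B$ for the second term and with $K=\{k\}$ for the third. Also use $D_k(h\ne h^\circ)\le\operatorname{err}_k(h)+\operatorname{err}_k(h^\circ)$. By (5) and (6),
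$$
\Delta\le\frac{4L}m+\frac{12}m\Big(J+\frac{8J\ell}{\eta^3}+4L\Big)+\frac{14}u\Big(2L+J\ell+J(2L+\ell)\Big).
$$
The exceptional event adds at most $10ne^{-\ell}=2.5/m$ to the expectation. Substituting the values of $J$, $L$, and $\eta$ shows that $\mathbb E\Delta\le\varepsilon$.

A committee answers correctly if fewer than half its members are poisoned and all its regular members answer correctly. Hence
$$
e_g(x)\le X(x)+b\sum_{k\in\mathcal R}a_k(x)e_{f_k}(x),\qquad
X(x)=\frac1T\sum_t\mathbf 1\bigl[|\rho_t(x)\cap\mathcal P|\ge b/2\bigr].
$$
Integrating gives, simultaneously for all $Q$,
$$
\operatorname{err}_Q(g)\le\int X\,dQ+b\,\theta_Q\Delta.\tag{14}
$$

The routers depend only on the unlabeled draws, so they are independent of $\mathcal P$. For $b=1$, this gives $\mathbb EX(x)\le\delta$ and proves (8). Under independent compromise, $\mathbb E[X(x)\mid i\in\mathcal R]\le\delta$ as well. Moreover, $\mathbb E[\Delta\mid i\in\mathcal R]\le\varepsilon/(1-\delta)\le2\varepsilon$. This completes (a).

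For (b), fix a committee $C$ and put $z=(1-\delta)/\delta>1$. Expanding the product and using Assumption 2 gives
$$
\mathbb Ez^{|C\cap\mathcal P|}=\mathbb E\prod_{k\in C}\bigl(1+(z-1)\mathbf 1[k\in\mathcal P]\bigr)\le[2(1-\delta)]^b.
$$
Markov's inequality yields $\mathbb EX(x)\le[4\delta(1-\delta)]^{b/2}$. Since $b\theta_i\le1$, (14) implies
$$
\max_i\operatorname{err}_i(g)\le\sum_i\int X\,dD_i+\Delta.
$$
Taking expectations proves (9). $\square$

### Proof of Theorem 2

In each part we draw $h^\star$ at random. A bound on the average error then holds for some fixed $h^\star$.

(a) Take shattered points $x_0,x_1$. Set $h^\star(x_0)=0$, draw $h^\star(x_1)$ uniformly, and let poisoned clients flip every label. First place client 1 at $x_1$ and all others at $x_0$. The learner observes $h^\star(x_1)$ flipped with probability $\delta$, so it errs at $x_1$ with probability at least $\delta$.

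Next place both clients 1 and 2 at $x_1$. With probability $2\delta(1-\delta)$, exactly one of them is poisoned. Their reports then conflict, and $h^\star(x_1)$ is conditionally uniform. Hence
$$
\sum_{i=1}^2\mathbb E\bigl[\operatorname{err}_i(g)\mathbf 1[i\in\mathcal R]\bigr]\ge\delta(1-\delta),
$$
which gives the second claim.

(b) Take shattered points $x_0,\dots,x_{d-1}$ with independent uniform labels. Clients $1,\dots,j$ put mass $1/(6jm)$ on each of $x_1,\dots,x_{d-1}$ and the rest on $x_0$. All other clients sit at $x_0$. Then $\theta_1=1/j$. Each rare point is absent from the labeled data with probability at least $1/2$, and is then misclassified with probability $1/2$. Summing over the rare points gives the bound.

(c) Divide the clients into $n/b$ groups of size $b$, each at its own point. Let $\mathcal H$ contain all labelings of these points, draw $h^\star$ uniformly, and let poisoned clients flip every label. The groups independently produce tied reports, each with probability
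$$
\binom b{b/2}[\delta(1-\delta)]^{b/2}\ge\frac{[4\delta(1-\delta)]^{b/2}}{b+1}.
$$
If a tie occurs, the first tied group contains a regular client, and its label is uniform given all observations. The error at that point has conditional expectation $1/2$. $\square$

### Proof of Theorem 3

Parts (a) and (b) use $n+1$ instances with identical feature distributions. In instance 0, the rule $h^\star$ and all clean labels are zero. In instance $i$, client $i$ has all labels one and the other clients have all labels zero. Its rule $h_i$ equals one on the support of $D_i$. We take $\mathcal H=\{0,h_1,\dots,h_n\}$, and poisoned clients always report one.

Let $G_C(x)$ be the probability that the learner's output predicts one at $x$ when $C$ is the set of clients reporting one. In instance $i$, conditioned on $i\in\mathcal R$, the set $C=\mathcal P\cup\{i\}$ has the law of $\mathcal P$ conditioned on $i\in\mathcal P$. The conditional errors of client $i$ in instances $i$ and 0 therefore sum to
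$$
1-\mathbb E\Big[\int G_{\mathcal P}\,dD_i\Bigm|i\in\mathcal P\Big]+\mathbb E\Big[\int G_{\mathcal P}\,dD_i\Bigm|i\notin\mathcal P\Big].
$$
The average of this expression over $i$ equals $1-\Lambda/(\delta(1-\delta))$, where
$$
\Lambda=\frac1n\,\mathbb E\sum_i\bigl(\mathbf 1[i\in\mathcal P]-\delta\bigr)\int G_{\mathcal P}\,dD_i.
$$
So one of these conditional errors is at least $\frac12-\frac\Lambda{2\delta(1-\delta)}$. It remains to bound $\Lambda$.

(a) Let the $D_i$ be point masses at distinct points $x_i$, and let $h_i$ be the indicator of $x_i$. Assumption 1 holds with $\nu=0$ and $d=1$. The output class induces at most $(n+1)^{d'}$ labelings of these points, and $G_{\mathcal P}$ is a convex combination of them. For each fixed labeling $f$, the sum $\sum_i(\mathbf 1[i\in\mathcal P]-\delta)f(x_i)$ is sub-Gaussian with variance proxy $n/4$. The expected maximum of these sums is at most $\sqrt{nd'\log(n+1)/2}$. Dividing by $n$ bounds $\Lambda$ as required.

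(b) Put $s=\lfloor\sqrt n\rfloor$. Let the features be the $s$-element subsets of $\mathcal N$. Let $D_i$ be uniform on those containing $i$, and set $h_i(x)=\mathbf 1[i\in x]$. In instance $i$, each other client's labels differ from $h_i$ with probability $(s-1)/(n-1)\le n^{-1/2}$. With $x$ uniform over all features,
$$
\Lambda=\mathbb E\Big[G_{\mathcal P}(x)\Big(\frac{|x\cap\mathcal P|}s-\delta\Big)\Big]\le\sqrt{\frac{\delta(1-\delta)}s},
$$
by the Cauchy–Schwarz inequality. This gives the stated $r_n$.

(c) Let $\mathcal H$ consist of the two classifiers on $\{x_0,x_1\}$ that vanish at $x_0$. Draw a client $i$ and the bit $h^\star(x_1)$ uniformly. Place client $i$ at $x_1$ and all others at $x_0$. Each poisoned client behaves as if it sat at $x_1$ with its own independent uniform label.

Conditioned on $i\in\mathcal R$, the learner sees the set $\mathcal P\cup\{i\}$ with an independent uniform bit $y_k$ for each member. By the same change of conditioning as above, its probability of being correct at $x_1$ is at most
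$$
\frac1{\delta n}\,\mathbb E\max_{y\in\{0,1\}}\bigl|\{k\in\mathcal P:y_k=y\}\bigr|
=\frac12+\frac1{2\delta n}\,\mathbb E\Big|\sum_{k\in\mathcal P}(2y_k-1)\Big|
\le\frac12+\frac1{2\sqrt{\delta n}}.
$$
Some fixed choice of $i$ and $h^\star$ therefore gives the claimed error. $\square$
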